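# A Sharp Trade-off Between Measurements and Iterations for Generalized Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized orthogonal matching pursuit (gOMP) selects $N$ indices per iteration in order to finish early. We determine how early it finishes on an $m\times n$ Gaussian matrix. For a $K$-sparse signal of constant modulus at high signal-to-noise ratio, with $K=o(n)$, the sharp threshold for $L$ iterations is
$$m=2K\Big(\sqrt{\ln(n/K)}+\sqrt{\ln^{(L)}K}\Big)^2,$$
where $\ln^{(L)}$ is the $L$-fold logarithm. Above it, gOMP with $N=2K$ succeeds. Below it, every greedy pursuit and every first-order method that uses $L$ iterations and $O(K)$ candidate indices fails, even under polynomially small noise. For $K=n^\theta$ with $0<\theta<1$, two iterations therefore reach the threshold $2K\ln(n/K)$ of basis pursuit, whereas just below it these methods need $\Omega(K)$ iterations. For arbitrary signals, we bound the number of iterations from both sides by a scalar recursion. It gives $\log_{3/2}\ln K+O(1)$ for Gaussian amplitudes. For constant modulus and $K$ a small fraction of $n$, the optimal number of iterations is $\Theta(\log^*n)$, and the largest usable $N$ is $\Theta(n/\log^*n)$.

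## I. Introduction

In compressed sensing one observes
$$y=Ax+v, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ is known, $v$ is noise, and $x$ has an unknown support $\Omega$ of size $K$. Orthogonal matching pursuit (OMP) [1] searches for $\Omega$ one index at a time. Its generalization gOMP [2], [3] takes $N$ indices at a time.

> **Algorithm 1: gOMP**
>
> Input: $y$, $A$, the batch size $N$, the number of iterations $L$.
>
> Initialize: $S_0=\emptyset$, $r^0=y$. For $k=1,\dots,L$:
> 1. Let $B_k$ consist of the $N$ indices $j\notin S_{k-1}$ with the largest $|A_j^Tr^{k-1}|$ (all of them, if fewer remain).
> 2. Put $S_k=S_{k-1}\cup B_k$.
> 3. Let $r^k$ be the residual of the least-squares fit of $y$ by $A_{S_k}$.
>
> Output: $S_L$ and the last fit.

We say that gOMP *succeeds* if $\Omega\subseteq S_L$. If $v=0$ and $A_{S_L}$ has full column rank, the last fit is then exactly $x$.

Wen, Zhou, Li and Tang [4] proved that $K$ iterations suffice if the restricted isometry constant (RIC) satisfies $\delta_{NK+1}<1/\sqrt{K/N+1}$ and the noise is small; see also [5]. They observed that $N$ may exceed $K$. Their theorem does not show what this saves: it guarantees $K$ iterations for every $N$, and for Gaussian matrices it requires $m$ of order at least $K(K+N)$. Under a constant RIC, known bounds are $\max\{K,\lfloor 8K/N\rfloor\}$ iterations in general [6], and $O(K/N)$ for slowly decaying signals and $N\le\sqrt K$ [7]. For constant modulus, the geometric convergence of CoSaMP [8] and hard thresholding pursuit [9] gives $O(\ln K)$ iterations.

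For Gaussian matrices, precise results exist at the two extremes. A single correlation step was analyzed in [10], and it finds all but $o(K)$ indices of a binary signal once $m$ exceeds $2K\ln(n/K)$ [11]. OMP succeeds in $K$ iterations above $2K\ln(n-K)$ [12], and basis pursuit has threshold $2K\ln(n/K)$ [13].

In this paper we find the trade-off between these extremes, and show that gOMP attains it.

- For constant modulus, we obtain the exact threshold for every fixed number of iterations. No greedy pursuit or first-order method has a smaller one (Theorem 1).
- For $K=n^\theta$, the number of iterations needed by these methods jumps from $2$ to $\Omega(K)$ as $m$ falls below $2K\ln(n/K)$ (Theorem 1).
- For every signal and noise level, a scalar recursion bounds the number of iterations (Theorem 2). This gives the optimal dependence on the signal-to-noise ratio (SNR) and the minimum-to-average ratio (MAR) used in [4].
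- For linear sparsity, we determine the order of the largest usable $N$ (Theorem 3).

Unlike RIC guarantees, these results concern a signal chosen independently of $A$.

Our starting tool is Gaussian conditioning, as used for stagewise OMP in [14] and, following Bolthausen, for message passing in [15]. The closest lower bounds are those of [16], [17], which compare first-order methods with Gaussian observations of the signal. They treat Lipschitz iterations, a fixed number of steps and proportional dimensions. We need a comparison that allows discontinuous rules, least-squares steps, sublinear sparsity and up to order $K$ iterations. Query lower bounds of a similar kind are known for principal components [18]. Iterated logarithms also occur when the measurements themselves are chosen adaptively [19], [20]; here they are fixed.

Section II fixes notation and collects tools. Section III gives the results, Section IV illustrates them, and Section V concludes. The longer proofs are in the appendices.

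## II. Notation and Useful Lemmas

### A. Notation

The entries of $A$ are independent $\mathcal N(0,1/m)$. Those of $v$ are independent $\mathcal N(0,\sigma^2/m)$ and independent of $A$. Put
$$\mathrm{SNR}=\|x\|^2/\sigma^2\in(0,\infty],\qquad \mathrm{MAR}=K\min_{j\in\Omega}x_j^2/\|x\|^2 .$$
*Constant modulus* means $\mathrm{MAR}=1$. We write $P_V$ for the orthogonal projector onto a subspace $V$, and $P_V^\perp=I-P_V$. Let $\Lambda_i=\ln^{(i)}K$, with $\Lambda_0=K$, and let $\log^*K$ be the least $i$ with $\Lambda_i\le1$.

Throughout, $n\to\infty$, a constant $D\ge 1$ is fixed, and $n^{1/D}\le K\le m\le n^D$. "W.h.p." means with probability tending to one. Positive constants $c,C$ may depend on $D$ and on other fixed parameters.

**Definition 1.** An *$L$-pass algorithm with budget $b\ge K$* knows $y$ and may use randomness and unlimited computation. It accesses $A$ in $L$ passes. In each pass it chooses $u\in\mathbb R^m$ and receives $A^Tu$. The rest of the pass depends on its type:

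- A *pursuit* reads a set of columns of its choice.
- A *first-order method* chooses $z\in\mathbb R^n$ and receives $Az$.

Every choice may be any measurable function of what has been seen. The output is a set $\hat S$ with $|\hat S|\le b$, which for a pursuit must include all columns read. The algorithm succeeds if $\Omega\subseteq\hat S$.

With one pass per iteration, gOMP is a pursuit with budget $NL$. Stagewise OMP, CoSaMP, subspace pursuit and hard thresholding pursuit are also pursuits. Proximal gradient methods and approximate message passing are first-order methods.

We say that *$L$ passes do not suffice for $x$* if, after a uniformly random permutation of the entries of $x$, the largest success probability of an $L$-pass algorithm tends to zero. The algorithm may know the nonzero values. The success probability of gOMP is invariant under permutations and sign changes of $x$, so for gOMP such a statement applies to each individual signal.

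### B. Useful lemmas

We use the following standard facts; see [21] for the last two.

**(F1)** A chi-square variable $X$ with $d$ degrees of freedom satisfies $\Pr(X\ge t)\le2^{d/2}e^{-t/4}$ and, for $0<\eta\le1$, $\Pr(|X/d-1|>\eta)\le2e^{-d\eta^2/8}$.

**(F2)** The least singular value of a $d\times N$ standard Gaussian matrix is at least $\sqrt d-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$.

**(F3)** If $m\ge Cr\ln(en/r)$, with $C$ absolute, then w.h.p. $\frac12\|z\|^2\le\|Az\|^2\le\frac32\|z\|^2$ for all $r$-sparse $z$.

**Lemma 1** (cf. [15]). *Fix $x$. Suppose that, after seeing $y$, we adaptively obtain finitely many products $A^Tu$ and $Az$. Let $V$ and $Z$ be the spans of the vectors $u$ and $z$. Put $p=P_Zx$, $x^\perp=x-p$, and assume $E=\|x^\perp\|^2+\sigma^2>0$. Conditionally on everything seen, for orthonormal $w_1,w_2,\ldots\in V^\perp$, the vectors $\sqrt m\,P_Z^\perp A^Tw_i$ are independent with laws*
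$$\mathcal N\left(\frac{\sqrt m\,w_i^T(y-Ap)}{E}\,x^\perp,\ \ P_Z^\perp-\frac{x^\perp (x^\perp)^T}{E}\right).$$

*Proof.* Each answer is a linear function of the Gaussian pair $(A,v)$, chosen on the basis of earlier answers. By induction, the conditional law is the same as for fixed queries. For fixed queries, the pairs $(P_Z^\perp A^Tw_i,\,w_i^Tv)$ are independent of each other and of $(P_VA,AP_Z,P_Vv)$. On the $i$th pair, $y$ imposes the single constraint
$$(P_Z^\perp A^Tw_i)^Tx^\perp+w_i^Tv=w_i^T(y-Ap).$$
The formula for a conditioned Gaussian vector gives the claim. ∎

**Lemma 2.** *Let $J$ index the $K'\ge K$ entries of largest magnitude of a vector $\hat x$. Then $\|x_{J^c}\|^2\le(1+K/K')\|x-\hat x\|^2$.*

*Proof.* Let $M=\Omega\setminus J$ and $F=J\setminus\Omega$. Since $|F|=K'-K+|M|$, we have $|M|\le (K/K')|F|$, and hence $\|\hat x_M\|^2\le (K/K')\|\hat x_F\|^2$. Thus
$$\|x_M\|\le\|(x-\hat x)_M\|+\sqrt{K/K'}\,\|(x-\hat x)_F\|.$$
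Apply the Cauchy–Schwarz inequality. ∎

## III. Main Results

Two technical lemmas underlie all our results. The first describes the correlations that gOMP sees. Treat the noise as a column that is never selected, by writing $v=x_0A_0$ with $x_0=\sigma$. Put
$$\Omega_k=\{0\}\cup(\Omega\setminus S_k),\qquad E_k=\sum_{j\in\Omega_k}x_j^2,\qquad \omega_k=\frac{E_k}{\|r^k\|^2},\qquad \xi^k_j=\frac{\sqrt m\,A_j^Tr^k}{\|r^k\|}.$$

**Lemma 3.** *Let $4NL\le m$. There are independent variables $\chi_0,\dots,\chi_n\ge0$, whose squares are chi-square with $L$ degrees of freedom, and random scalars $\theta_k$, such that the following holds w.h.p. For every $k<L$ with $\Omega\not\subseteq S_k$,*
$$|\xi_j^k-\theta_kx_j|\le\chi_j\quad(j\notin S_k), \tag{2}$$
$$\big|\theta_k\sqrt{E_k}-\sqrt{m/\omega_k}\big|\le\|\chi_{\Omega_k}\|, \tag{3}$$
*and, if also $\Omega\not\subseteq S_{k+1}$,*
$$\omega_{k+1}\le18+\omega_k\Big(\frac{E_{k+1}}{E_k}+\frac{72}{m}\|\chi_{B_{k+1}\cup\Omega_k}\|^2\Big). \tag{4}$$
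*Moreover, $\xi^0-\theta_0x$ is a standard Gaussian vector, and $\omega_0\to1$ in probability.*

*Proof.* See Appendix A.

So gOMP sees $x$ through Gaussian noise, with squared gain of order $m/E_k$. The second lemma says that no algorithm extracts more, even from all its passes together.

An *$s$-observer* sees $Y=\sqrt s\,x+g$, where $g$ is standard Gaussian. It may then adaptively inspect the exact values of up to $b$ entries of $x$, and it outputs an estimate $\hat x$.

**Lemma 4.** *Let $x$ be random, with $\|x\|^2=d_0$ constant. Let $\mathrm{SNR}\le n^D$ and $L\le m$, and fix $\eta\in(0,1]$. Given $d_1,\dots,d_L>0$, put*
$$s_k=\frac{(1+\eta)m}{d_k+\sigma^2}.$$
*Suppose that, for each $0\le k<L$, every $s_k$-observer satisfies $\Pr(\|x-\hat x\|^2<d_{k+1})\le\pi$. Then every $L$-pass algorithm with budget $b$ succeeds with probability at most $n^{CL}\pi+o(1)$.*

*Proof.* See Appendix B.

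For the sharp trade-off, define
$$m_L(b)=2K\big(\sqrt{\ln(n/b)}+\sqrt{\Lambda_L}\big)^2 .$$

**Theorem 1.** *Let $K=o(n)$ and fix $\epsilon\in(0,1)$.*

*(a) Fix $L\ge1$. Let $x$ have constant modulus and $\mathrm{SNR}\ge\ln^2n$. If $m\ge(1+\epsilon)m_L(K)$, then w.h.p. gOMP with $N=2K$ succeeds in $L$ iterations.*

*In (b) and (c), let $x$ be the indicator vector of $\Omega$, let $\mathrm{SNR}\le n^D$, and let the budget be $b=o(n)$.*

*(b) Fix $L\ge1$. If $m\le(1-\epsilon)m_L(b)$, then $L$ passes do not suffice.*

*(c) If $m\le(2-\epsilon)K\ln(n/b)$, then $L$ passes do not suffice for any $L\le cK\ln(n/b)/\ln n$.*

*Proof.* See Appendices C and D.

**Remark 1.** Parts (a) and (b) match whenever $\ln(n/b)\sim\ln(n/K)$, and in particular for $b=O(K)$. If $\ln(n/K)\gg\ln\ln K$, then $m_2(K)\sim2K\ln(n/K)$. For $K=n^\theta$, part (c) then shows that a slightly smaller $m$ forces $\Omega(K)$ passes. This is within a logarithmic factor of the $m$ passes that reveal the whole matrix.

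**Remark 2.** Part (a) includes $v=0$, but the converse for general algorithms needs some noise. Without it, the single equation $(A^Ty)^Tx=\|y\|^2$ almost surely identifies a binary $x$ by exhaustive search in exact arithmetic.

We turn to arbitrary signals. For $\mu>0$ and an integer $h\ge0$, start from $t_0=\|x\|^2+\sigma^2$. At stage $k$, call a nonzero entry of $x$ *weak* if $x_j^2\le t_k/\mu$. Discard the $h$ largest weak entries, and set
$$t_{k+1}=\sigma^2+\text{the sum of squares of the remaining weak entries}. \tag{5}$$
Let $L_h(\mu)$ be the least $k$ with $t_k=\sigma^2$, or $\infty$ if there is none.

**Theorem 2.** *Let $x$ be any signal with $K$ nonzero entries.*

*(a) If $K\le N\le\mu$, $L\ge L_0(\mu)$ and $m\ge C\mu(L+\ln n)$, then w.h.p. gOMP succeeds in $L$ iterations.*

*(b) Let $\mathrm{SNR}\le n^D$, $n\ge Cb$ and $h=\lceil CL\ln n\rceil$. If $1\le L<L_h(\mu)$ and $m\le\frac1{32}\mu\ln(n/b)$, then $L$ passes with budget $b$ do not suffice.*

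*Proof.* See Appendices C and D.

In the next two cases the upper and lower bounds meet.

**Corollary 1.** *Fix $L$, let $KL\le b\le n^{1-1/D}$, and put*
$$m^*=K\ln n\,\Big(\mathrm{MAR}^{-1/L}+\frac1{\mathrm{SNR}\cdot\mathrm{MAR}}\Big).$$
*If $m\ge Cm^*$, then w.h.p. gOMP with $N=K$ succeeds in $L$ iterations. If $m\le cm^*$ and $\mathrm{SNR}\le n^D$, there is a signal with the given MAR for which $L$ passes do not suffice.*

*Proof.* Take $\mu=5m^*/\ln n$ and $h=0$. Then $t_{k+1}\le\sigma^2+(K/\mu)t_k$, so $t_k\le2\sigma^2+(K/\mu)^k\|x\|^2$. Hence $t_{L-1}/\mu<\min_{j\in\Omega}x_j^2$, and $L_0(\mu)\le L$.

For the converse, split $\Omega$ into $L+1$ groups of size at least $K/(L+2)$, with squared magnitudes $1,\lambda,\dots,\lambda^L$. By continuity, some $\lambda\ge1$ gives the prescribed MAR. Then $\lambda\ge\mathrm{MAR}^{-1/L}$ and $\sigma^2=K/(\mathrm{SNR}\cdot\mathrm{MAR})$.

Put $\mu=32Dm/\ln n$, and note that $h=o(K)$. For small $c$, either $\mu\le\sigma^2$ or $\mu\le K\lambda/(2L+4)$. In the first case, the lowest group is weak at every stage. In the second, induction gives $t_k-\sigma^2\ge K\lambda^{L-k}/(2L+4)$ for $k\le L$, because the group with squared magnitude $\lambda^{L-k-1}$ is weak at stage $k$. In both cases $L_h(\mu)>L$. ∎

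**Corollary 2.** *Let the nonzero entries of $x$ be independent $\mathcal N(0,1)$. Let $K^5\le\mathrm{SNR}\le n^D$, $K\ln n\le b\le n^{1-1/D}$, and $m=\lceil C'K\ln n\rceil$ for a sufficiently large constant $C'$. Then w.h.p. gOMP with $N=K$ succeeds in $\log_{3/2}\ln K+C$ iterations, and $\log_{3/2}\ln K-C$ passes do not suffice.*

*Proof.* W.h.p., $K/2\le\|x\|^2\le2K$ and $\min_\Omega x_j^2\ge K^{-3}$. Chernoff's bound on dyadic intervals also gives the following for all $u\in[K^{-1/2},1]$: at most $CKu$ magnitudes lie in $(0,u]$, and at least $cKu$ lie in $[u/4,u]$. Condition on such values.

Let $\mu/K$ be any sufficiently large constant, let $h=O(\ln^2n)$, and put $u_k=\sqrt{t_k/\mu}$. Then $u_0\le1/2$. As long as $u_k\ge K^{-1/2}$, (5) gives $cu_k^{3/2}\le u_{k+1}\le u_k^{3/2}$. So $\ln(1/u_k)$ has order $(3/2)^k$, and $u_k$ first falls below $K^{-1/2}$ at $k=\log_{3/2}\ln K+O(1)$.

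From then on, $t_{k+1}\le\sigma^2+CK^{-1/2}t_k$, and $O(1)$ further stages leave no weak entry. Thus $L_h(\mu)=\log_{3/2}\ln K+O(1)$. Apply each part of Theorem 2 with a suitable constant $\mu/K$. ∎

Finally, we ask how large $N$ can be when the sparsity is linear.

**Theorem 3.** *Let $K/n\to\kappa$ and $m/n\to\alpha$, where $0<\kappa\le\alpha<1$.*

*(a) Let $x$ have constant modulus and $\mathrm{SNR}\ge\ln^2n$. If $\alpha\ge C_0\kappa\ln(e/\kappa)$, with $C_0$ absolute, then w.h.p. gOMP with $N=\lceil K/\log^*K\rceil$ succeeds in $150\log^*K$ iterations.*

*(b) If $x$ is the indicator vector of $\Omega$ and $\mathrm{SNR}\le n^D$, then $\log^*K-C$ passes with budget $m$ do not suffice.*

*Proof.* See Appendices C and D.

**Remark 3.** The least-squares step limits gOMP to $m$ indices, and hence to $m/N$ iterations. By (b), it fails when $N>m/(\log^*K-C)$. Under the hypotheses of both parts, the largest usable batch size therefore has order $n/\log^*n$. In particular, the choice $N=2K$, which is optimal in Theorem 1, fails here.

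## IV. Numerical Illustration

The table evaluates the leading-order formulas at $n=10^8$ and $K=10^4$. It is not a simulation, and lower-order terms can matter at this size.

| Method | Iterations | $m/K$ |
|---|---|---|
| gOMP, $N=2K$ | 1 | 74 |
| gOMP, $N=2K$ | 2 | 41 |
| gOMP, $N=2K$ | 3 | 31 |
| OMP [12] | 10,000 | 37 |
| Basis pursuit [13] | not fixed | 18 |

## V. Conclusion

For Gaussian matrices and constant modulus, each additional iteration of gOMP applies one more logarithm to the second term of the threshold, and no pursuit or first-order method does better. For general signals, the recursion (5) bounds the number of iterations from both sides. We have not obtained sharp constants for general amplitudes or bounded SNR, and the proofs do not cover structured matrices.

## Appendix A: Proof of Lemma 3

Apply Lemma 1 to the matrix $[A_0\ A]$ and the signal $(x_0,x)$, with no further noise. Almost surely, $r^k\ne0$ whenever $\Omega\not\subseteq S_k$. Let $w_0,w_1,\dots$ be the Gram–Schmidt vectors of $r^0,r^1,\dots$, omitting a step if it gives no new direction.

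When $r^i$ is queried, $Z$ is the coordinate subspace of $S_i$. By Lemma 1, the vector $(\sqrt mA_j^Tw_i)_{j\notin S_i}$ is conditionally a multiple of $(x_j)_{j\notin S_i}$ plus a standard Gaussian vector on the orthogonal complement of that signal. Supply the missing Gaussian components independently. This gives
$$\sqrt mA_j^Tw_i=\lambda_ix_j+g^i_j\qquad(j\notin S_i),$$
where $\lambda_i$ is a random scalar and $g^i\in\mathbb R^{n+1}$ is standard Gaussian and independent of the past. For unused $i<L$, draw $g^i$ independently. Put $\chi_j^2=\sum_{i<L}(g_j^i)^2$.

The vector $r^k/\|r^k\|$ is a combination of $w_0,\dots,w_k$ whose coefficients have unit norm. So the Cauchy–Schwarz inequality gives (2), and $\xi^0-\theta_0x=g^0$. Also, $m/\omega_0$ is chi-square with $m$ degrees of freedom, so $\omega_0\to1$.

Since $A_{S_k}^Tr^k=0$ and $y^Tr^k=\|r^k\|^2$,
$$\sum_{j\in\Omega_k}x_j\xi_j^k=\sqrt m\,\|r^k\|.$$
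Insert (2), apply the Cauchy–Schwarz inequality and divide by $\sqrt{E_k}$ to obtain (3).

For (4), write $B=B_{k+1}$. Let $W$ be a matrix whose columns form an orthonormal basis of the orthogonal complement of $\mathrm{span}(A_{S_k},y)$. It has at least $3m/4$ columns, all orthogonal to $r^0,\dots,r^k$. By Lemma 1, $H=\sqrt mW^TA_B$ conditionally has independent centered Gaussian rows, with covariance
$$I-x_Bx_B^T/E_k\succeq(E_{k+1}/E_k)I .$$
Since $N\le m/4$, (F2) gives $H^TH\succeq \frac{mE_{k+1}}{9E_k}I$ for all relevant $k$, except with probability $Le^{-cm}$. Next,
$$\frac{\|r^{k+1}\|^2}{\|r^k\|^2}=\min_{z}\big\{(1-z^T\xi^k_B)^2+\|Hz\|^2\big\}=\frac1{1+(\xi_B^k)^T(H^TH)^{-1}\xi_B^k}.$$
Therefore
$$\omega_{k+1}\le\omega_k\big(E_{k+1}/E_k+9\|\xi_B^k\|^2/m\big).$$
By (2) and (3), $\|\xi_B^k\|\le\sqrt{m/\omega_k}+2\|\chi_{B\cup\Omega_k}\|$. Squaring and substituting gives (4). ∎

## Appendix B: Proof of Lemma 4

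Scale so that $\|x\|^2+\sigma^2=1$. Then $\sigma^2\ge n^{-D}/2$, and $y\sim\mathcal N(0,I/m)$ is independent of $x$. Let $\rho=n^{-C_1}$, where $C_1$ is sufficiently large in terms of $D$.

Let $Z_k$ be the span of the coordinate vectors read, or of the vectors $z$ queried, in the first $k$ passes. Put $p_k=P_{Z_k}x$. Define an approximation $\hat p_k$ as follows.

- For a pursuit, $\hat p_k=p_k$. It is found by inspecting the entries whose columns were read.
- For a first-order method, expand $p_k$ in the Gram–Schmidt basis of the queries, and round each coefficient toward zero to a multiple of $\rho/m$. Each pass adds at most one rounded number, which has at most $3m/\rho$ possible values.

In both cases, $\|p_k-\hat p_k\|\le\rho$ and $\hat p_k-\hat p_{k-1}\in Z_k\cap Z_{k-1}^\perp$. In this appendix, put
$$E_k=1-\|p_k\|^2,\qquad y_k=y-Ap_k,$$
and define $\hat E_k,\hat y_k$ in the same way from $\hat p_k$. Then
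$$\hat E_k\ge E_k=\sigma^2+\|x-p_k\|^2\ge\sigma^2+\|x-\hat p_k\|^2-\rho^2. \tag{6}$$

At the start of pass $k$, insert the extra query $A^T\hat y_{k-1}$, whose answer the algorithm ignores. The *record* consists of $y$, the algorithm's random choices, all answers and the vectors $\hat p_k$. Let $V$ denote the current span of all queries to $A^T$.

Each answer has a part determined by earlier answers and a new part. Given $x$ and the preceding record, Lemma 1 gives the law of the new part in pass $k$.

**(A)** Suppose a query enlarges $V$ by a unit vector $w\perp V$. With $x^\perp=x-p_{k-1}$, the new part $\sqrt mP^\perp_{Z_{k-1}}A^Tw$ has law $\mathcal N(\gamma x^\perp,\Sigma)$, where
$$\gamma=\frac{\sqrt m\,w^Ty_{k-1}}{E_{k-1}},\qquad \Sigma=P^\perp_{Z_{k-1}}-\frac{x^\perp(x^\perp)^T}{E_{k-1}} .$$

**(B)** For the columns or the product $Az$, let $Q$ and $W$ be orthonormal bases of $Z_k\cap Z_{k-1}^\perp$ and $V^\perp$, and put $\beta=Q^Tp_k$. The new part $\sqrt mW^TAQ$ is Gaussian with mean $\sqrt mW^Ty_{k-1}\beta^T/E_{k-1}$. Its rows are independent, with covariance $I-\beta\beta^T/E_{k-1}$.

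*Step 1: rounding.* Define a law $\mathbb P_1$ for $x$ and the record by replacing $y_{k-1},E_{k-1},\beta$ with $\hat y_{k-1},\hat E_{k-1},\hat\beta=Q^T\hat p_k$, both in $\gamma$ and in (B). Leave $x^\perp$ and $\Sigma$ unchanged.

All these covariances are at least $\sigma^2I$ on the relevant spaces, whose dimensions are at most $mn$. Under the true law, w.h.p. $\|A\|,\|y\|\le n$. On records consistent with these bounds, the replacement changes each mean and covariance by at most $n^C\rho$, with $C$ independent of $C_1$. The formula for Gaussian relative entropy and Pinsker's inequality bound the total variation error at each step by $n^{C'}\rho$.

There are at most $3m$ steps. Coupling them successively shows that $\mathbb P_1$ is within $o(1)$ of the true law in total variation.

*Step 2: the gains telescope.* Work under $\mathbb P_1$. After the inserted query, $\hat y_{k-1}\in V$. So the algorithm's own query has $\gamma=0$, and the mean in (B) vanishes.

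The inserted query in pass $k$ has gain $\gamma_k$, where
$$\gamma_k^2=m\|P_V^\perp\hat y_{k-1}\|^2/\hat E_{k-1}^2$$
and $V$ is taken just before that query. In particular, $\gamma_1^2=m\|y\|^2$.

At the end of pass $k$, we have $W^T\hat y_k=-W^TAQ\hat\beta$ and $\|\hat\beta\|^2=\hat E_{k-1}-\hat E_k$. By (B), the entries of $\sqrt mW^T\hat y_k$ are conditionally independent centered Gaussians with variance $(\hat E_{k-1}-\hat E_k)\hat E_k/\hat E_{k-1}$. Hence
$$\gamma_{k+1}^2=X_k\Big(\frac1{\hat E_k}-\frac1{\hat E_{k-1}}\Big),$$
where $X_k$ is conditionally chi-square with at most $m$ degrees of freedom. Since $\hat E_0=1$, (F1) shows that, except with probability $2Le^{-cm}$,
$$\sum_{i\le k}\gamma_i^2\le\frac{(1+\eta/2)m}{\hat E_{k-1}}\qquad(1\le k\le L). \tag{7}$$

Put $\hat x_k=\hat p_k$ for $k<L$, and let $\hat x_L$ equal $x$ on $\hat S$ and zero elsewhere. Define
$$\mathcal E_k=\Big\{\|x-\hat x_k\|^2<d_k\ \text{ and }\ \sum_{i\le k}\gamma_i^2\le s_{k-1}\Big\}.$$
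If the algorithm succeeds, then $\hat x_L=x$, so there is a first $k\ge1$ with $\|x-\hat x_k\|^2<d_k$. For this $k$, (6) gives $\hat E_{k-1}\ge(1-o(1))(d_{k-1}+\sigma^2)$. Then (7) implies $\mathcal E_k$. Thus
$$\Pr(\text{success})\le\sum_{k=1}^L\mathbb P_1(\mathcal E_k)+o(1). \tag{8}$$

*Step 3: whitening.* Define $\mathbb P_2$ by also replacing $\Sigma$ with $P^\perp_{Z_{k-1}}$ in (A). On $Z_{k-1}^\perp$, we have $\Sigma\preceq I$ and $\det\Sigma=\sigma^2/E_{k-1}\ge\sigma^2$. So the old density is pointwise at most $1/\sigma$ times the new one. There are at most $2L$ such steps, and therefore
$$\mathbb P_1\le\sigma^{-2L}\,\mathbb P_2. \tag{9}$$

*Step 4: simulation.* Under $\mathbb P_2$, the new part in (A) is the projection of $\gamma x+g$ onto a known subspace, with $\gamma$ known and $g$ a fresh standard Gaussian vector. The record depends on $x$ only through these observations, the inspected entries and the rounded numbers.

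Let $s=s_{k-1}$. Using an independent Brownian bridge, an $s$-observer can extend $\sqrt sY$ to a path $tx+\mathcal B(t)$, $0\le t\le s$, where $\mathcal B$ is standard Brownian motion. Take its increments over consecutive intervals of lengths $\gamma_i^2$ and divide them by $\gamma_i$. By the strong Markov property, these are the required observations. Observations with zero gain need no data.

The observer guesses each rounded number uniformly at random, simulates $k$ passes and outputs $\hat x_k$. It outputs zero if the path is exhausted or a guess makes some $\hat E_i<\sigma^2$. It inspects at most $b$ entries.

Every record in $\mathcal E_k$ is reproduced through pass $k$ when all guesses are right. Hence $\mathbb P_2(\mathcal E_k)\le(3m/\rho)^L\pi$. Together with (8) and (9), this proves the lemma. ∎

## Appendix C: Proofs of the Upper Bounds

Write $R_k=|\Omega\setminus S_k|$. The next lemma shows that, once few indices are missing, each iteration exponentiates $K/R_k$.

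**Lemma 5.** *Let $|x_j|=1$ on $\Omega$, $\mathrm{SNR}\ge\ln^2n$, $m\ge K\ln(en/K)$ and $4NL\le m$. Fix $\bar\omega\ge1$, and put $c_1=1/(200\bar\omega)$. Let $a_1\to\infty$ and $a_{i+1}=e^{c_1a_i}$, and assume*
$$\max\{L^3,2K/N\}\le\min\{a_1,\ln^2n\}.$$
*Then w.h.p., for all $k<L$ and $i\ge1$, the conditions $0<R_k\le K/a_i$ and $\omega_k\le\bar\omega$ imply $R_{k+1}\le K/a_{i+1}$.*

*Proof.* Put $a=\min\{a_i,\ln^2n\}$ and $T^2=a\ln(en/K)/(16\bar\omega)$. By (F1), the expected number of $j\in\{1,\dots,n\}$ with $\chi_j\ge T$ is at most
$$n2^{L/2}e^{-T^2/4}\le Ke^{-2c_1a}.$$
Apply Markov's inequality and sum over the distinct values of $a$. W.h.p., this number is at most $Ke^{-c_1a}$ for every $i$. By Chebyshev's inequality, w.h.p. also $\sum_{j\in\Omega_0}\chi_j^4=O(KL^2)$.

Under the stated conditions, $E_k\le2K/a$ and $|\Omega_k|\le2K/a$. The Cauchy–Schwarz inequality gives
$$\|\chi_{\Omega_k}\|^2=O(KL/\sqrt a)=o(m).$$
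So (3) yields $\theta_k\ge2T$.

By (2), at most $R_k+Ke^{-c_1a}\le2K/a\le N$ unselected indices have $|\xi_j^k|>T$. All of them are selected next, and they include every $j\in\Omega\setminus S_k$ with $\chi_j<T$. Hence $R_{k+1}\le Ke^{-c_1a}$. This equals $K/a_{i+1}$ if $a=a_i$, and is less than one otherwise. ∎

**Proof of Theorem 1(a).** Normalize $|x_j|=1$ on $\Omega$, and put $\ell=\ln(n/K)$. Since $m/K\to\infty$, Lemma 3 applies. W.h.p. $\|\chi_{\Omega_0}\|^2=O(K)=o(m)$, so (3) gives
$$\theta_0\ge\sqrt{2(1+\epsilon/2)}\,\big(\sqrt\ell+\sqrt{\Lambda_L}\big).$$

Write $\xi^0=\theta_0x+g$. The expected number of $j\notin\Omega$ with $|g_j|>\sqrt{2\ell}$ is $O(K/\sqrt\ell)$, so w.h.p. there are at most $K$. Since $N=2K$, every index with $|\xi_j^0|>\sqrt{2\ell}$ is then selected. A missed index $j\in\Omega$ must satisfy
$$x_jg_j\le-\sqrt{2(1+\epsilon/2)\Lambda_L}.$$
The expected number of such indices is at most $Ke^{-(1+\epsilon/2)\Lambda_L}$. So w.h.p. $R_1\le K/a_1$, where $a_1=\Lambda_{L-1}^{1+\epsilon/4}$.

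By (F1) and a union bound, w.h.p. $\|\chi_J\|^2=O(K\ell)=O(m)$ for all $|J|\le3K+1$. Since $L$ is fixed, (4) bounds $\omega_k$ by a constant until gOMP succeeds. Lemma 5 now gives $R_L\le K/a_L$.

For $1\le k<L$ and large $n$,
$$\exp\big(c_1\Lambda_{L-k}^{1+\epsilon/4}\big)\ge\Lambda_{L-k-1}^{1+\epsilon/4}.$$
By induction $a_L\ge K^{1+\epsilon/4}$, so $R_L=0$. ∎

**Proof of Theorem 2(a).** By (F1), w.h.p. every $\chi_j$ is at most $T=\sqrt{8(L+\ln n)}$. Then
$$\|\chi_{B_{k+1}\cup\Omega_k}\|^2\le3NT^2\le24m/C .$$
We show by induction that $E_k\le t_k$ and $\omega_k\le72$ until gOMP succeeds. Both hold w.h.p. at $k=0$.

For large $C$, (3) gives $\theta_k\ge\frac1{10}\sqrt{m/E_k}$. By (2), every unselected index with $x_j^2>E_k/(4\mu)$ has $|\xi_j^k|>T$. No index outside $\Omega$ has such a large correlation, and $N\ge K$. So all these indices are selected. Consequently,
$$E_{k+1}\le t_{k+1}\qquad\text{and}\qquad E_{k+1}\le\sigma^2+E_k/4 .$$

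Since $L_0(\mu)<\infty$, every nonzero entry satisfies $x_j^2>\sigma^2/\mu$. If $E_k\le4\sigma^2$, gOMP therefore succeeds in this iteration. Otherwise $E_{k+1}\le E_k/2$, and, unless gOMP has succeeded, (4) gives
$$\omega_{k+1}\le18+72\big(\tfrac12+\tfrac14\big)=72.$$
This completes the induction. As $t_{L_0(\mu)}=\sigma^2$, gOMP succeeds by that iteration. ∎

**Proof of Theorem 3(a).** Normalize $|x_j|=1$ on $\Omega$, and put $l=\log^*K$ and $L=150l$. Then $NL\le300K$. For large $C_0$, we have $4NL\le m$, and (F3) applies to $[A_0\ A]$ with $r=302K$. It gives
$$E_k/2\le\|r^k\|^2\le3E_k/2\qquad(k\le L).$$
In particular, $\omega_k\le2$.

Suppose $R_k>Ke^{-l}$. Then $R_k\ge12\sigma^2$, so $\|v\|\le\|r^k\|/2$ and $\|r^k\|^2\le2R_k$. From $\|r^k\|^2=y^Tr^k$ we obtain
$$\|A_{\Omega\setminus S_k}^Tr^k\|^2\ge\frac{\|r^k\|^4}{4R_k}\ge\frac{R_k}{16}.$$
The selection rule now gives
$$\|r^k\|^2-\|r^{k+1}\|^2\ge\tfrac23\|A_{B_{k+1}}^Tr^k\|^2\ge\tfrac1{24}\min\{N,R_k\}\ge\tfrac1{48}\min\{N,\|r^k\|^2\}.$$

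At most $96l$ such iterations start with $\|r^k\|^2\ge N$. Each later one multiplies $\|r^k\|^2$ by at most $e^{-1/48}$. So $R_k\le Ke^{-l}$ after at most $96l+48(l+1)\le149l$ iterations, for large $n$.

Apply Lemma 5 with $a_1=e^l$. For large $n$, the numbers $f_i=c_1a_i/2$ satisfy $f_1>1$ and $f_{i+1}\ge e^{f_i}$. Thus $a_{l+1}>K$, and $l$ further iterations suffice. ∎

## Appendix D: Proofs of the Lower Bounds

By Lemma 4, it is enough to study observers. We first show that small entries are rarely found.

**Lemma 6.** *Let $x$ be a uniformly random permutation of a fixed vector with $K\le n/2$ labelled nonzero entries. Let an $s$-observer inspect at most $b'$ entries, where $\ell'=\ln(n/(2b'))>0$, and let $0<\eta<1$. Let $J$ be a fixed set of labels whose values $a$ all satisfy $sa^2\le2(1-\eta)^2\ell'$. The probability that all entries in $J$ are inspected is at most $e^{-\eta^2\ell'|J|}$.*

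*Proof.* Let $\mathbb P_0$ be the law under which the entries in $J$ are omitted from the mean of $Y$, while inspections still return true values. Condition on $Y$ and on the positions of the other nonzero entries. The entries in $J$ are then uniformly placed among at least $n/2$ positions.

The uninspected positions remain exchangeable, so adaptivity gives no advantage. The event therefore has $\mathbb P_0$-probability at most $(2b'/n)^{|J|}=e^{-\ell'|J|}$.

For $r>1$, the likelihood ratio of the true law to $\mathbb P_0$ has $L^r$-norm $\exp\big(\frac{r-1}2s\sum_Ja^2\big)$. Hölder's inequality with $r=1/(1-\eta)$ bounds the true probability by
$$\exp\big(-\eta\ell'|J|+\eta(1-\eta)\ell'|J|\big)=e^{-\eta^2\ell'|J|}. \qquad ∎$$

**Proof of Theorem 1(c).** Put $\ell=\ln(n/b)$, and fix $\eta>0$ small in terms of $\epsilon$. In Lemma 4, take $d_k=K(1-\eta)/(1+\eta)$ for $k\ge1$.

Let the observer also inspect the positions of the $\lceil K/\eta\rceil$ largest entries of its estimate. Then $b'=b+\lceil K/\eta\rceil$ and $\ell'\sim\ell$. For small $\eta$ and large $n$, we have $s_k\le2(1-\eta)^2\ell'$ for all $k$.

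If $\|x-\hat x\|^2<d_{k+1}$, Lemma 2 shows that more than $\eta K$ nonzero entries are inspected. By Lemma 6 and a union bound, we may take
$$\pi=2^Ke^{-\eta^3\ell'K}\le e^{-\eta^3\ell K/2}.$$
For $L\le cK\ell/\ln n$ with $c$ small, $L\le m$ and $n^{CL}\pi\to0$. ∎

**Proof of Theorem 2(b).** Since $L_h(\mu)>1$, we have $h<K$, and so $L\le m$. Apply Lemma 4 with $\eta=1$ and $d_k=(t_k-\sigma^2)/4$ for $1\le k\le L$. These numbers are positive, and $s_k\le8m/t_k$.

Let the observer also inspect the positions of the $K$ largest entries of its estimate, so that we may take $b'=2b$. For large $C$, $\ell'\ge\max\{14,\frac12\ln(n/b)\}$. Every entry that is weak at stage $k$ satisfies
$$s_kx_j^2\le8m/\mu\le\ell'/2.$$
So Lemma 6 applies to these entries, with its parameter $\eta$ equal to $1/2$.

Let $f_1\ge\dots\ge f_M$ be their squares, and put $f_{M+1}=0$. The probability that at least half of the first $r$ are inspected is at most $2^re^{-\ell'r/8}\le e^{-r}$. Except with probability $2e^{-h}$, at least half of the first $r$ are thus missed, for every $h\le r\le M$.

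Summation by parts bounds the missed energy below by
$$\sum_{r=h}^M\frac r2(f_r-f_{r+1})\ge\frac12\sum_{r>h}f_r=2d_{k+1}.$$
By Lemma 2, $\|x-\hat x\|^2\ge d_{k+1}$. So we may take $\pi=2e^{-h}$, and $n^{CL}\pi\to0$ when the constant in $h$ is large enough. ∎

The remaining proofs use the fact that even large entries are occasionally missed.

**Lemma 7.** *Let $x$ be the indicator vector of a uniformly random $K$-subset. Let $X$ be Bernoulli with mean $K/n$, and let $U=\sqrt sX+g$ with $g\sim\mathcal N(0,1)$ independent. For an interval $I$, put $\nu=\Pr(U\in I)$, and assume $\Delta=n\nu-b>0$. Suppose that, given $U=t\in I$, both values of $X$ have probability at least $q$. Then every $s$-observer satisfies*
$$\Pr\big(\|x-\hat x\|^2<q\Delta/20\big)\le(n+1)\big(e^{-q\Delta/20}+e^{-\Delta^2/(8n\nu)}\big).$$

*Proof.* Under independent Bernoulli entries, the support has size $K$ with probability at least $1/(n+1)$. So it suffices to prove the bound for that prior, without the factor $n+1$.

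By Chernoff's bound, at least $n\nu-\Delta/2$ indices have $Y_j\in I$, except with probability $e^{-\Delta^2/(8n\nu)}$. At least $\Delta/2$ of these are not inspected.

Given $Y$, the observer's randomness and the inspections, the uninspected entries are independent and keep their original posterior laws. Each one with $Y_j\in I$ has $(x_j-\hat x_j)^2\ge1/4$ with probability at least $q$. The conditional expectation of $e^{-\|x-\hat x\|^2}$ is therefore at most
$$\big(1-q(1-e^{-1/4})\big)^{\Delta/2}\le e^{-q\Delta/10}.$$
Markov's inequality completes the proof. ∎

In Lemma 7, the posterior odds of $X=1$ given $U=t$ are
$$\frac K{n-K}\exp\Big(\frac{t^2}2-\frac{(\sqrt s-t)^2}2\Big), \tag{10}$$
which increase with $t$.

**Proof of Theorem 1(b).** Put $\ell=\ln(n/b)$. By part (c), we may assume $m>(2-\epsilon)K\ell$. Together with $m\le(1-\epsilon)m_L(b)$, this gives $\ell=O(\Lambda_L)$ and $m=O(K\Lambda_L)$.

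Define $\tau>0$ by $e^{-\tau^2/2}=12b/n$, and take $I=[\tau-1,\tau]$. For large $n$,
$$\nu\ge\tfrac16e^{-\tau^2/2}=2b/n.$$
Hence $\Delta\ge n\nu/2$ and $\Delta^2/(8n\nu)\ge K/16$. On $I$ the odds (10) are at most one, so we may take $q$ to be half their value at $\tau-1$.

An observer with a larger $s$ can imitate one with a smaller $s$ by adding noise. We may therefore replace $s$ by $\max\{s,\tau^2\}$. Lemma 7 then shows that an $s$-observer has squared error at least
$$F(s)=cK\exp\Big(-\tau-\tfrac12\big((\sqrt s-\tau)_++1\big)^2\Big),$$
except with probability $(n+1)(e^{-F(s)}+e^{-K/16})$.

In Lemma 4, take $\eta=\epsilon/2$ and
$$d_k=K\Lambda_{L-k}^{-(1-\epsilon/3)}\qquad(1\le k\le L).$$
We check that $F(s_k)\ge d_{k+1}$ for $0\le k<L$.

For $k=0$, the bound on $m$ and the relation $\tau^2\sim2\ell$ give
$$(\sqrt{s_0}-\tau)_+\le\sqrt{2(1-\epsilon/2)\Lambda_L}.$$
Since $\tau=O(\sqrt{\Lambda_L})$, it follows that $F(s_0)\ge Ke^{-(1-\epsilon/3)\Lambda_L}=d_1$.

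For $k\ge1$,
$$s_k=O\big(\Lambda_L\Lambda_{L-k}^{1-\epsilon/3}\big)=o(\Lambda_{L-k}),$$
so $F(s_k)=Ke^{-o(\Lambda_{L-k})}\ge d_{k+1}$.

Every $d_k$ is at least $d_L=K^{\epsilon/3}$. We may thus take $\pi=2(n+1)e^{-K^{\epsilon/3}}$, and $n^{CL}\pi\to0$. ∎

**Proof of Theorem 3(b).** Choose a constant $\tau$ with $\Pr(|g|\le\tau)=(1+\alpha)/2$, and take $I=[-\tau,\sqrt s+\tau]$ and $b=m$. Then $\Delta\ge cn$, and (10) allows $q=e^{-C(1+s)}$.

In Lemma 4, take $\eta=1$ and $d_k=K/a_k$, where $a_0=1$ and $a_{k+1}=e^{C_2a_k}$. Since $s_k=O(a_k)$, a large constant $C_2$ ensures $q\Delta/20\ge d_{k+1}$ at $s=s_k$.

The numbers $f_k=2C_2a_k$ satisfy $f_{k+1}\le e^{f_k}$. So $a_L\le\ln K$ whenever $L\le\log^*K-C$. By Lemma 7, we may take $\pi=2(n+1)e^{-K/\ln K}$, and $n^{CL}\pi\to0$. ∎
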